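# Relative Social Welfare of Truthful Cardinal Voting Schemes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ voters score $m$ candidates, and that each voter's scores range from $0$ to $1$. The main claim of Lee (2019) is that a truthful randomized voting scheme can guarantee an $\Omega(m^{-2/3})$ fraction of the optimal social welfare. We prove this claim with two counting estimates and one application of the AM–GM inequality. The proof covers every $n\ge1$ and $m\ge2$, allows ties, and gives the explicit ratio $\lfloor m^{1/3}\rfloor/(2m)$. The scheme we analyze is the one attributed to Lee in later work, which differs in one component from the scheme printed in Lee's paper. A change is unavoidable: for $n\ge m$ we show that the printed scheme has ratio $\Theta(m^{-5/6})$, so Lee's theorem is false as printed.

## 1 Introduction

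A single-winner voting scheme selects one of $m$ candidates from the ballots of $n$ voters. By the theorem of Gibbard [1] and Satterthwaite [2], a deterministic truthful scheme with three or more possible winners is a dictatorship. Randomization makes other truthful schemes available, and one can ask how much welfare they provide.

We measure welfare through cardinal preferences. Voter $i$ gives candidate $j$ a score $u_i(j)$, and the social welfare of $j$ is the sum of its scores. The scores are normalized as in [3, 4].

**Assumption 1 (Preference Assumption).** *Every voter $i$ has $\min_j u_i(j)=0$ and $\max_j u_i(j)=1$.*

Range voting elects a candidate of maximum welfare, but it can be manipulated. The *relative social welfare*, or *ratio*, of a scheme is the fraction of this maximum that it guarantees in expectation.

Filos-Ratsikas and Miltersen [3] obtained the ratio $\Omega(m^{-3/4})$ with a truthful scheme. It mixes a uniformly random candidate with a random choice among a random voter's $\lfloor m^{1/2}\rfloor$ best candidates. They also showed that, with sufficiently many voters, every truthful ordinal scheme has ratio $O(m^{-2/3})$. Lee [4] stated a matching lower bound. Two different schemes appear in connection with this result. With $k=\lfloor m^{1/3}\rfloor$, both use half of their probability to elect a random candidate among a random voter's $k$ best. They differ in the other half:

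- $J^*$ elects a random voter's favorite. This is the scheme of [4, Theorem 4].
- $J^+$ elects a uniformly random candidate. This is the scheme that Ebadian, Kahng, Peters and Shah [5, footnote 3] attribute to Lee. They refer to the thesis of Filos-Ratsikas [6, Section 2.3] for a detailed proof of Lee's result. We know that section only through their description.

In Section 3 we prove that $J^+$ has ratio at least $k/(2m)$ for all $n\ge1$ and $m\ge2$. The scheme and the exponent are not new; the contribution is the proof. The argument in [4] discretizes the scores, moves them toward $0$ and $1$ by an induction from [3], reduces to three types of voters, and ends with an asymptotic case analysis. Ours needs none of these steps and applies directly to an arbitrary profile.

In Section 4 we show that $J^*$ has ratio $\Theta(m^{-5/6})$ for $n\ge m$, and we locate the error in [4]. Thus the literal statement about $J^*$ cannot be proved. The guarantee it was meant to establish does hold, through $J^+$, and without Lee's hypothesis $n\ge m$.

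The ingredients of the short proof have precedents. Boutilier et al. [7] mix the uniform lottery with harmonic scores, using the observation that a voter who ranks the optimal candidate low values many other candidates at least as highly. Under the present normalization their rule has ratio $\Theta(m^{-2/3}\log^{-1/3}m)$ [5, Theorem B.2]. The idea of balancing an absolute welfare guarantee against the chance of electing the optimal candidate is used by Ebadian, Filos-Ratsikas, Latifian and Shah [8] for scores that sum to one. Our proofs use no result from any of these papers.

## 2 Preliminaries and Notation

### 2.1 Voting Systems

The voters are $N=\{1,\dots,n\}$ and the candidates are $M=\{1,\dots,m\}$, with $n\ge1$ and $m\ge2$. Write $V$ for the set of functions $M\to[0,1]$ that attain both $0$ and $1$. Ties are allowed. A *profile* is a tuple $\mathbf u=(u_1,\dots,u_n)\in V^n$, and a *voting scheme* $J$ assigns a random winner $J(\mathbf u)\in M$ to each profile.

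### 2.2 Classification of Voting Schemes

A scheme is *truthful* if
$$\mathbf E[u_i(J(u_i,u_{-i}))]\ge \mathbf E[u_i(J(u_i',u_{-i}))]$$
for all $\mathbf u\in V^n$, $i\in N$ and $u_i'\in V$. It is *ordinal* if the distribution of the winner depends only on the order in which each voter places the candidates.

### 2.3 Some Mechanisms

For each voter $i$, list the candidates by decreasing score, putting the smaller index first in a tie. The first $q$ entries of this list are the voter's *top $q$*.

Following [4], let $J^{1,q}$ draw a uniformly random voter and elect a uniformly random member of that voter's top $q$. In particular, $J^{1,1}$ elects a random voter's favorite and $J^{1,m}$ elects a uniformly random candidate. Throughout the paper,
$$k=\lfloor m^{1/3}\rfloor,\qquad J^+=\tfrac12J^{1,m}+\tfrac12J^{1,k},\qquad J^*=\tfrac12J^{1,1}+\tfrac12J^{1,k}.$$

These schemes are ordinal, and they are also truthful. Under $J^{1,q}$, the report of voter $i$ matters only when $i$ is drawn. The voter then receives the average of $u_i$ over the reported top $q$, which an honest report maximizes. Mixing with fixed probabilities preserves truthfulness.

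### 2.4 Social Welfare

Define
$$\operatorname{Wel}(j,\mathbf u)=\sum_{i\in N}u_i(j),\qquad \operatorname{ratio}(J)=\inf_{\mathbf u\in V^n}\frac{\mathbf E[\operatorname{Wel}(J(\mathbf u),\mathbf u)]}{\max_{j\in M}\operatorname{Wel}(j,\mathbf u)}.$$
When the profile is fixed, we write $W$ for the maximum welfare and $E_q$ for the expected welfare of $J^{1,q}$. Assumption 1 ensures that $W>0$.

### 2.5 Negative Result for Ordinal Mechanisms

We quote the following result only to show in what sense the exponent $2/3$ is best possible.

**Theorem 1** [3]. *There is an absolute constant $C$ such that, for all sufficiently large $m$ and all $n$ sufficiently large in terms of $m$, every truthful ordinal scheme has ratio at most $Cm^{-2/3}$.*

The result is stated in [3] for profiles without ties. It applies here because restricting a scheme to those profiles keeps it truthful and ordinal, and cannot lower its ratio.

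## 3 A Good Truthful Voting Scheme

**Theorem 2.** *For every $n\ge1$ and $m\ge2$, the truthful ordinal scheme $J^+$ satisfies*
$$\operatorname{ratio}(J^+)\ \ge\ \frac{\lfloor m^{1/3}\rfloor}{2m}\ \ge\ \frac14\,m^{-2/3}.$$

*Proof.* Fix a profile and a candidate $j^*$ of maximum welfare. Let $S$ be the set of voters whose top $k$ contains $j^*$, and split $W=x+y$, where
$$x=\sum_{i\in S}u_i(j^*),\qquad y=\sum_{i\notin S}u_i(j^*).$$

Every voter gives score $1$ to their first candidate. A voter $i\notin S$ also gives at least $u_i(j^*)$ to each of the next $k$ candidates. The sum of all scores is therefore at least $n+ky$, so
$$E_m\ \ge\ \frac{n+ky}{m}.\tag{1}$$

The scheme $J^{1,k}$ elects $j^*$ with probability $|S|/(nk)$. Since $|S|\ge x$ and $W\ge x$,
$$E_k\ \ge\ \frac{x^2}{nk}.\tag{2}$$

Add (1) and (2), apply the AM–GM inequality, and use $k^3\le m$ in the form $1/\sqrt{mk}\ge k/m$:
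$$E_m+E_k\ \ge\ \frac{ky}{m}+\left(\frac nm+\frac{x^2}{nk}\right)\ \ge\ \frac{ky}{m}+\frac{2x}{\sqrt{mk}}\ \ge\ \frac km\,W.$$
The expected welfare of $J^+$ is half of the left side. Finally, $k\ge m^{1/3}/2$. ∎

By Theorem 1, when there are sufficiently many voters, $J^+$ is optimal up to a constant factor among truthful ordinal schemes.

## 4 Discussion of the Random-Favorite Component

The proof of the main result is complete. This section explains why it has to concern $J^+$ rather than $J^*$.

The last case in the proof of [4, Theorem 4] reaches a lower bound of order
$$\frac{n}{mc}+\frac{c}{nm^{2/3}},$$
where $c$ counts the voters who value the optimal candidate highly but rank it in position $k+1$. The second term is then rewritten as $(mc/n)\,m^{-4/3}$, whereas it equals $(mc/n)\,m^{-5/3}$. When $c$ is about $nm^{-1/6}$, both terms have order $m^{-5/6}$. The next theorem shows that this is the true order of the ratio.

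**Theorem 3.** *For $n\ge m\ge3$,*
$$\frac{\sqrt k}{2m}\ \le\ \operatorname{ratio}(J^*)\ \le\ \frac{24\sqrt k}{m}.$$
*In particular, $\operatorname{ratio}(J^*)=\Theta(m^{-5/6})$ in this range.*

*Proof. Upper bound.* Put
$$g=\left\lfloor\frac{m-1}{2k}\right\rfloor,\qquad h=gk,\qquad c=\left\lceil\frac{n}{\sqrt k}\right\rceil.$$
Since $m\ge3$, we have $g\ge1$. Hence $k\le h$, $2h<m$ and $4h\ge2k(g+1)\ge m$. Since $n\ge m$, we also have $g\le c\le n$ and $c\le 2n/\sqrt k$.

Let $P=\{1,\dots,h\}$, and divide $\{h+1,\dots,2h\}$ into $g$ blocks of size $k$. Consider the following profile, in which every score not mentioned is $0$.

- *Type (1).* Each of $n-c$ voters gives score $1$ to a single candidate of $P$. These voters are spread over $P$ as evenly as possible.
- *Type (2).* Each of $c$ voters gives score $1$ to all members of one block and to candidate $m$. These voters are spread over the blocks as evenly as possible.

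Candidate $m$ has welfare $c$, so $W\ge c$. A candidate of $P$ has welfare at most $\lceil n/h\rceil\le2n/h$. A candidate in a block has welfare at most $\lceil c/g\rceil\le2ck/h$.

By the tie-breaking rule, the top $k$ of a Type (1) voter lies in $P$, and the top $k$ of a Type (2) voter is that voter's block. A Type (2) voter is drawn with probability $c/n$. For every $q\le k$ it follows that
$$\frac{E_q}{W}\ \le\ \frac1c\left(\frac{2n}{h}+\frac cn\cdot\frac{2ck}{h}\right)=\frac2h\left(\frac nc+\frac{ck}{n}\right)\ \le\ \frac{6\sqrt k}{h}\ \le\ \frac{24\sqrt k}{m}.\tag{3}$$
Averaging over $q=1$ and $q=k$ gives the upper bound.

*Lower bound.* Fix any profile, and define $j^*$, $S$, $x$ and $y$ as in the proof of Theorem 2. Let $n_j$ be the number of voters who list $j$ first. Then $j$ has welfare at least $n_j$, and the Cauchy–Schwarz inequality gives
$$E_1\ \ge\ \frac1n\sum_j n_j^2\ \ge\ \frac nm.$$

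Next, let $z_j$ be the sum of $u_i(j^*)$ over the voters $i\notin S$ whose top $k$ contains $j$, so that $\sum_j z_j=ky$. Each of these voters has $u_i(j^*)\le u_i(j)\le1$. Thus $j$ has welfare at least $z_j$, and $J^{1,k}$ elects it with probability at least $z_j/(nk)$. By Cauchy–Schwarz again,
$$E_k\ \ge\ \frac1{nk}\sum_j z_j^2\ \ge\ \frac{ky^2}{nm}.$$
Inequality (2) and $k^2\le m$ also give $E_k\ge kx^2/(nm)$. Since $\max(x,y)\ge W/2$, we obtain $E_k\ge kW^2/(4nm)$. Therefore
$$\frac{E_1+E_k}{2}\ \ge\ \sqrt{E_1E_k}\ \ge\ \frac{\sqrt k}{2m}\,W.\qquad ∎$$

Because (3) holds for every $q\le k$, changing the weights in $J^*$ cannot restore the exponent $2/3$.

Forbidding ties does not restore it either. In the profile above, let $v_i$ give score $(m-r)/(m-1)$ to the candidate in position $r$ of voter $i$'s list. For $0<\varepsilon<1$, the function $(1-\varepsilon)u_i+\varepsilon v_i$ belongs to $V$, has no ties, and produces the same list. The distribution of the winner is unchanged, so letting $\varepsilon\to0$ gives the same upper bound over profiles without ties.

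## 5 Conclusion

Under Assumption 1, the truthful scheme $J^+$ attains relative social welfare $\Omega(m^{-2/3})$ for any number of voters, with ties allowed. The proof consists of adding (1) and (2) and applying AM–GM. The scheme $J^*$ printed in [4] attains only $\Theta(m^{-5/6})$ when $n\ge m$.

The matching upper bound invoked in [4] is Theorem 1, which concerns ordinal schemes. We make no claim of optimality among all truthful cardinal schemes.

## References

1. A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica* 41 (1973), 587–601.
2. M. A. Satterthwaite. Strategy-proofness and Arrow's conditions: existence and correspondence theorems for voting procedures and social welfare functions. *Journal of Economic Theory* 10 (1975), 187–217.
3. A. Filos-Ratsikas and P. B. Miltersen. Truthful approximations to range voting. *WINE* 2014. arXiv:1307.1766.
4. S. Lee. Maximization of relative social welfare on truthful cardinal voting schemes. arXiv:1904.00538 (2019).
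5. S. Ebadian, A. Kahng, D. Peters and N. Shah. Optimized distortion and proportional fairness in voting. *ACM Transactions on Economics and Computation* (2024). arXiv:2205.15760v3.
6. A. Filos-Ratsikas. *Social Welfare in Algorithmic Mechanism Design Without Money.* PhD thesis, Aarhus University (2015).
7. C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia and O. Sheffet. Optimal social choice functions: a utilitarian view. *Artificial Intelligence* 227 (2015), 190–213.
8. S. Ebadian, A. Filos-Ratsikas, M. Latifian and N. Shah. Explainable and efficient randomized voting rules. *NeurIPS* 2023.
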